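# Online Regularized Reinforcement Learning: Minimax Regret for Every Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizers are used in reinforcement learning (RL) to promote exploration, sparsity, safety or low cost. When policies can be evaluated exactly, generalized policy mirror descent converges at a linear rate that is the same for every convex regularizer (Zhan et al., 2023). This paper determines how the regularizer affects an agent that must learn from its own trajectories.

For finite episodic Markov decision processes and every closed convex regularizer, we prove that the minimax regret over $K$ episodes is $\inf_{x>0}\{Kx+\omega(x)/x\}$, up to factors and additive terms polynomial in the problem size and $\log K$. Here $\omega$ is a modulus of convexity of the regularizer in Hellinger distance. The same rate holds with adversarial rewards, bandit feedback and unknown transitions. In particular, Kullback–Leibler regularization gives polylogarithmic regret against an adversary, even with convex constraints, whereas strong convexity alone guarantees only $K^{1/3}$. For Tsallis entropy of index $q>1$ the rate is $K^{(q-1)/(2q-1)}$, and we also determine its dependence on all other parameters for large $K$.

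**Keywords:** regularization, minimax regret, Hellinger distance, Tsallis entropy, policy mirror descent

## 1 Introduction

Regularized RL maximizes cumulative reward minus a convex penalty $\tau h_s(\pi(\cdot\,|\,s))$ charged at every visited state. Building on Lan (2023) and Cen et al. (2022), Zhan et al. (2023) introduced generalized policy mirror descent (GPMD). They proved that it converges linearly without smoothness or strong convexity of the penalty. Their guarantees presuppose a uniformly accurate evaluator, and they left learning from online trajectories as an open direction. Online, the penalty also sets the price of collecting data, so one should not expect all regularizers to behave alike.

### 1.1 The role of regularization in online learning

Three standard choices illustrate the issue.

- *Entropy.* Shannon entropy and the Kullback–Leibler (KL) divergence keep every available action in use. With stochastic rewards, they are known to permit polylogarithmic regret.
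- *Sparsity.* Tsallis entropy assigns probability zero to poor actions (Lee et al., 2018; Chow et al., 2018). Its quadratic version is strongly convex, but a discarded action produces no data.
- *Safety and cost.* Constraints and linear costs can leave the objective flat in some directions, while restricting which actions may be tried.

We seek one quantity, computed from the regularizer, that gives the optimal regret in all cases.

### 1.2 Main contributions

Let $\omega(x)$ be the largest squared Hellinger distance between two action distributions along which the penalty has second difference at most $x$.

- **A characterization for every convex regularizer.** The minimax regret grows as $\inf_x\{Kx+\omega(x)/x\}$. With stochastic rewards, an optimistic algorithm attains this rate without computing $\omega$ (Theorems 1 and 2).
- **Adversarial rewards have the same rate.** A mirror descent method attains it with bandit feedback and unknown transitions (Theorem 3). To our knowledge, polylogarithmic regret in this setting is new even for Shannon entropy.
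- **Sharp rates for Tsallis entropy.** With $S$ states, $A$ actions, horizon $H$, index $q>1$ and large $K$, the stochastic minimax regret is
$$A\big(S^qH^{3q-1}K^{q-1}/\tau\big)^{1/(2q-1)}$$
up to logarithms (Theorem 4).
- **Sparsity is compatible with fast learning.** We exhibit a regularizer with exactly sparse optimal policies and polylogarithmic regret.

### 1.3 Related works

**Fast rates under regularization.** The closest work is Zhao et al. (2025), which proves logarithmic regret for KL-regularized RL with stochastic rewards. Its observation that optimism makes the loss quadratic in the estimation error also underlies Theorem 1. Ji et al. (2026) give near-optimal bounds for KL-regularized bandits, and Wu et al. (2026) obtain logarithmic regret for a class of $f$-divergences. Tiapkin et al. (2023) and Liu (2026) study sample complexity, where exploration is not charged. Berthet and Perchet (2017) and Fontaine et al. (2019) obtain fast rates for related bandit objectives under conditions on the distance of the optimum from the boundary.

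**Unregularized regret.** We use the optimistic planning and variance arguments of Azar et al. (2017) and Zanette and Brunskill (2019), and the nonnegative Bellman surpluses of Simchowitz and Jamieson (2019). For adversarial rewards, $\sqrt K$ bounds were developed by Zimin and Neu (2013), Jin et al. (2020), and Li and Tsuchiya (2026).

**Moduli and minimax rates.** Hellinger moduli were used by Donoho and Liu (1991) to describe estimation rates. The decision-estimation coefficient of Foster et al. (2021) plays a similar role for interactive model classes. Eldowa et al. (2024) relate regret over a restricted policy set to an information capacity. Our modulus concerns only the penalty on one simplex.

### 1.4 Notation

Let $\Delta(\mathcal A)$ be the probability simplex and $\phi(p)=\sum_ap_a\log p_a$. Define
$$\mathsf{Hel}^2(p,p')=\sum_a\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2 .$$
We use the standard bounds $\mathsf{Hel}^2\le\|p-p'\|_1\le2\,\mathsf{Hel}$ and $\mathsf{Hel}^2\le\mathsf{KL}$.

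For a distribution $P$, the mean and standard deviation of $f$ are $Pf$ and $\sigma_P(f)$, and $\|f\|_P=(Pf^2)^{1/2}$. The symbol $\lesssim$ hides absolute constants. We put $\iota=C_0\log(SAHK)$, with $C_0$ a sufficiently large absolute constant.

## 2 Model and algorithms

### 2.1 Problem settings

**Regularized Markov decision process (MDP).** There are $S$ states, $A\ge2$ actions, a known initial distribution, and an unknown kernel $P(\cdot\,|\,s,a)$. Episodes have $H$ steps. A policy specifies $\pi_t(s)\in\Delta(\mathcal A)$ for each step and state. We write $\psi_s$ for the penalty at $s$, including its weight $\tau$.

**Assumption 1.** Each $\psi_s:\Delta(\mathcal A)\to[0,\infty]$ is known, closed and convex, and has minimum zero.

Infinite values encode constraints. For a reward array $r$, the regularized value is
$$V^\pi(r)=\mathbb E_\pi\sum_{t=1}^H\big[r_t(s_t,a_t)-\psi_{s_t}(\pi_t(s_t))\big].$$

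**Online protocol.** In episode $k$, the learner plays $\pi^k$. It observes its trajectory, including $s_{H+1}$, and the rewards $r^k_t(s_t,a_t)\in[0,1]$ along it. Its regret is
$$\mathrm{Reg}=\max_\pi\mathbb E\sum_{k=1}^K\big[V^\pi(r^k)-V^{\pi^k}(r^k)\big].$$
In the *stochastic* setting, rewards are independent draws from fixed distributions with means $r(s,a)$. In the more general *adversarial* setting, $r^k$ may be any array chosen on the basis of earlier episodes.

Given a closed proper convex $h$ and $\tau>0$, define the minimax regrets $\mathfrak R_{\rm sto}$ and $\mathfrak R_{\rm adv}$ in the two settings as
$$\sup_{\psi}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\mathrm{Reg}.$$
The outer supremum is over penalties satisfying Assumption 1 in which each $\psi_s$ equals $\tau h$ plus an affine function. The affine function represents known action costs. For Shannon entropy, it is the choice of a reference policy in a KL penalty.

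**The modulus.** For $p,p'$ in the domain of $\psi$, set
$$J_\psi(p,p')=\psi(p)+\psi(p')-2\psi\Big(\frac{p+p'}2\Big),\qquad 
\omega_\psi(x)=\sup\big\{\mathsf{Hel}^2(p,p'):J_\psi(p,p')\le x\big\}.$$
Affine terms change neither quantity. Put $\omega=\max_s\omega_{\psi_s}$ and
$$\mathcal C(K,d)=\inf_{x>0}\Big\{Kx+d\,\frac{\omega(x)}x\Big\}.$$
Since $\omega$ is nondecreasing, for $a\ge1$ we have
$$\mathcal C(aK,d)\le\sqrt a\,\mathcal C(K,d),\qquad \mathcal C(K,ad)\le a\,\mathcal C(K,d).\tag{1}$$

### 2.2 Algorithms

Let $n_k(s,a)$ be the larger of $1$ and the number of visits to $(s,a)$ before episode $k$. Let $\widehat r$ and $\widehat P$ be the empirical rewards and transitions, with arbitrary valid values at unvisited pairs.

> **Algorithm 1: optimistic regularized planning.**
> In episode $k$, put $n=n_k(s,a)$, $\varepsilon(s,a)=\sqrt{S\iota/n}$ and $\bar V_{H+1}=W_{H+1}=0$. For $t=H,\dots,1$, compute
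> $$\begin{aligned}
> b_t&=\sqrt{\iota/n}\,\big(1+\sigma_{\widehat P}(\bar V_{t+1})\big)+3\varepsilon\|W_{t+1}\|_{\widehat P}+3H\varepsilon^2,\\
> \bar Q_t&=\min\{H-t+1,\ \widehat r+\widehat P\bar V_{t+1}+b_t\},\\
> \bar V_t(s)&=\max_p\{\langle\bar Q_t(s,\cdot),p\rangle-\psi_s(p)\},\quad\text{with maximizer }\pi^k_t(s),\\
> W_t(s)&=\min\big\{H,\ \langle\pi_t^k(s),(17H\varepsilon+\widehat PW_{t+1})(s,\cdot)\rangle\big\}.
> \end{aligned}$$
> Play $\pi^k$.

For adversarial rewards, we retain the design principle of GPMD: the regularizer generates the Bregman divergence, so the dual update is a running average. Here the average is taken over loss estimates, and the policy is obtained by planning.

The planning kernel $P^-$ is substochastic. Its missing mass ends the episode at no further cost, which makes the model optimistic. For $z=(t,s,a)$, let $\widehat d^\pi(z)$ be the probability of reaching $z$ under $\pi$ in this model.

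> **Algorithm 2: optimistic mirror descent.**
> Given $x>0$, put
> $$\lambda=\frac{x}{32\iota(x+\omega(x))},\qquad \alpha=\frac1{AK},\qquad\beta_i=\frac2{i+1}.$$
> At the start of each epoch, freeze $n=n_k$ and $\widehat P$. Set $P^\pm=(\sqrt{\widehat P}\pm\sqrt{\iota/n})_+^2$ entrywise and $\theta_1=0$. In the $i$-th episode of the epoch:
>
> 1. Starting from $U_{H+1}=0$, compute $Q_t=\theta_i(t,\cdot,\cdot)+P^-U_{t+1}$ and
> $$U_t(s)=\min_p\{\langle Q_t(s,\cdot),p\rangle+\psi_s(p)+\lambda\phi(p)\}.$$
> Play the minimizing policy $\pi^i$.
> 2. With $w_t=\prod_{j<t}(P^-/P^+)(s_{j+1}|s_j,a_j)$, set
> $$\widehat\ell_i(z)=\frac{w_t\,(1-r^i_t(s,a))\,\mathbf 1\{(s_t,a_t)=(s,a)\}}{\widehat d^{\pi^i}(z)+\iota\beta_i}.$$
> 3. Put $\widetilde\ell_i(z)=\widehat\ell_i(z)-\lambda\log\max\{\pi^i_t(a|s),\alpha\}$ and
> $$\theta_{i+1}=(1-\beta_i)\theta_i+\beta_i\widetilde\ell_i.$$
> 4. Start a new epoch if some pair has now been visited at least $2n(s,a)$ times in total.

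The denominator in Step 2 uses implicit exploration (Neu, 2015). The logarithmic term in Step 3 is the Munchausen correction of Vieillard et al. (2020). It recenters the added entropy at the current policy. Both algorithms require only statewise convex optimization.

## 3 Main results

### 3.1 Stochastic rewards

**Theorem 1 (Upper bound).** *Under Assumption 1, with $d=SAH^2\iota^3$, Algorithm 1 satisfies*
$$\mathrm{Reg}\lesssim\min\big\{\mathcal C(HK,d),\ \sqrt{dK}\big\}+S^2AH^3\iota^2.$$

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that, for every closed proper convex $h$, every $\tau>0$, and all $S\ge3$, $H\ge2$,*
$$\mathfrak R_{\rm sto}\ge c\,\mathcal C(K,SH^2)-SH.$$

By (1), the leading terms differ by a factor $O(A\sqrt H\,\iota^3)$, uniformly over all regularizers.

### 3.2 Adversarial rewards

**Theorem 3 (Adversarial upper bound).** *Under Assumption 1, with $d'=S^2A^2H^6\iota^4$, Algorithm 2 with parameter $x$ satisfies*
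$$\mathrm{Reg}\lesssim HKx+d'\Big(1+\frac{\omega(x)}x\Big).$$

Optimizing $x$ and applying (1) gives the characterization.

**Corollary 1.** *Fix $S\ge3$, $A\ge2$ and $H\ge2$. There are $c,C>0$, depending only on these numbers, such that for every closed proper convex $h$, every $\tau>0$ and every $K\ge2$,*
$$c\,\mathcal C(K,1)-C\ \le\ \mathfrak R_{\rm sto}\ \le\ \mathfrak R_{\rm adv}\ \le\ C\big(1+\mathcal C(K,1)\big)\log^4K.$$

### 3.3 Consequences for specific regularizers

Negative Tsallis entropy is $h_q(p)=\sum_a(p_a^q-p_a)/(q-1)$, with $h_1=\phi$. We also introduce
$$h_{\rm sp}(p)=\sum_a\int_0^{p_a}\frac{dv}{\log(e/v)}.$$
Under $h_{\rm sp}$, an action whose Q-value is at least $\tau$ below the best receives probability zero.

The following rates hold in both settings, up to logarithms, for fixed $S,A\ge3$, $H\ge2$ and $\tau$. The moduli are computed in Appendix C.

| Regularizer | $\omega(x)$ as $x\to0$ | Minimax regret |
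|---|---|---|
| Entropy or KL, plus any convex penalty | $O(x)$ | polylogarithmic |
| $-\sum_a\log p_a$, or Tsallis with $0<q<1$ | $O(x)$ | polylogarithmic |
| $h_{\rm sp}$ | $O(x\log^2(1/x))$ | polylogarithmic |
| Tsallis with $q>1$ | $\Theta(x^{1/q})$ | $K^{(q-1)/(2q-1)}$ |
| Any strongly convex penalty | $O(\sqrt x)$ | at most $K^{1/3}$, attained at $q=2$ |
| Any penalty affine on a nontrivial segment | $\Theta(1)$ | $\sqrt K$ |

Thus every exponent in $[0,1/2]$ occurs. The last row includes linear costs and the single-action safety barrier used by Zhan et al. (2023).

**Theorem 4 (Tsallis entropy).** *Let $h=h_q$ with $q\ge1$, and let $S,A\ge3$, $H\ge2$ and $\tau\le1$. There are $c_q,C_q>0$, depending only on $q$, such that whenever $K\ge C_qSH(AH)^{2q-1}/\tau^2$,*
$$c_qR_q\le\mathfrak R_{\rm sto}\le C_q\big(R_q\iota^3+S^2AH^3\iota^2\big),\qquad 
R_q=A\Big(\frac{S^qH^{3q-1}K^{q-1}}\tau\Big)^{\frac1{2q-1}}.$$

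For $q>1$ and $\tau$ below a constant depending on $q$, the lower bound needs no action costs.

**Comparison with sample complexity.** Tiapkin et al. (2023) obtain $\widetilde O(1/\varepsilon)$ sample complexity under strong convexity. This rate does not translate into logarithmic regret: for $q=2$, every learner pays order $K^{1/3}$.

**Remark 1 (Nonconvex regularizers).** The results extend to a lower semicontinuous nonconvex $h$ by using the modulus of its convex envelope. The two penalties have the same optimal values, and $h$ is at least its envelope, so lower bounds carry over. Conversely, each finite value of the envelope is attained by a finite mixture. Drawing from these mixtures independently for every $(t,s)$ before each episode reproduces the trajectory law and the expected envelope penalty.

## 4 Analysis for stochastic rewards (Theorems 1 and 2)

### 4.1 Preparation: basic facts

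The following lemmas are proved in Appendix A. The first says that every regularizer has Hellinger curvature $x/\omega(x)$, up to a constant factor and an additive error $x$.

**Lemma 1 (Curvature at scale $x$).** *For $x>0$ and $p,p'$ in the domain of $\psi$,*
$$\mathsf{Hel}^2(p,p')\le\frac{8\omega_\psi(x)}x\big(x+J_\psi(p,p')\big).$$

**Lemma 2 (Greedy policies).** *If $p_0$ minimizes $G=\langle Q,\cdot\rangle+\psi+\lambda\phi$ with $\lambda\ge0$, then for $p$ in the domain of $\psi$,*
$$G(p)-G(p_0)\ge J_\psi(p,p_0)+\lambda\,\mathsf{KL}(p\|p_0).$$
*The last term is omitted when $\lambda=0$.*

**Lemma 3 (Change of measure).** *For probability distributions $\mathbb P,\mathbb P'$ on a finite set and $Z\ge0$,*
$$\mathbb EZ-\mathbb E'Z\le2\sqrt{\mathbb EZ^2}\ \mathsf{Hel}(\mathbb P,\mathbb P').\tag{2}$$
*For the trajectory laws of two policies,*
$$\mathsf{Hel}^2(\mathbb P^\pi,\mathbb P^{\pi'})\le15\,\mathbb E_\pi\sum_t\mathsf{Hel}^2\big(\pi_t(s_t),\pi'_t(s_t)\big).\tag{3}$$

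Inequalities of the form (3) are known (Jayram, 2009; Foster et al., 2024). We include a short proof.

In the stochastic setting, let $Q_t^\star=r+PV_{t+1}^\star$ and $V_t^\star(s)=\max_p\{\langle Q_t^\star(s,\cdot),p\rangle-\psi_s(p)\}$, with $V^\star_{H+1}=0$ and maximizing policy $\pi^\star$. These functions, like $\bar Q_t$ and $\bar V_t$, lie in $[0,H-t+1]$. Define
$$\mathrm{gap}_t(s,p)=V_t^\star(s)-\langle Q_t^\star(s,\cdot),p\rangle+\psi_s(p)\ge0.$$
Telescoping gives
$$V^{\pi^\star}(r)-V^\pi(r)=\mathbb E_\pi\sum_t\mathrm{gap}_t(s_t,\pi_t(s_t)).\tag{4}$$

**Lemma 4 (Concentration and counts).** *With probability at least $1-(HK)^{-2}$, in every episode and at every pair, with $n=n_k(s,a)$,*
$$\max_{s'}\Big|\sqrt{\widehat P(s'|s,a)}-\sqrt{P(s'|s,a)}\Big|\le\sqrt{\iota/n},\tag{5}$$
*and, in the stochastic setting, for all $t$,*
$$|\widehat r-r|+|(\widehat P-P)V^\star_{t+1}|\le\sqrt{\iota/n}\,\big(1+\sigma_P(V^\star_{t+1})\big)+H\iota/n.\tag{6}$$
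*Moreover, $\Sigma_k=\mathbb E_{\pi^k}\sum_t(n_k(s_t,a_t)+H)^{-1}$ satisfies $\mathbb E\sum_k\Sigma_k\le SA\iota$.*

We will also use $1/n_k\le2H/(n_k+H)$.

### 4.2 Proof of Theorem 1

Work on the event in Lemma 4 and fix an episode. Write $\pi=\pi^k$ and $g_k=V^{\pi^\star}(r)-V^\pi(r)$. Inside $\mathbb E_\pi$, quantities indexed by $t$ are evaluated along the trajectory.

**Step 1: the Bellman surplus is nonnegative.** By (5), $\mathsf{Hel}(\widehat P,P)\le\varepsilon$. For $0\le f\le H$, the triangle and Cauchy–Schwarz inequalities give
$$\begin{gathered}
\big|\|f\|_P-\|f\|_{\widehat P}\big|\le H\varepsilon,\qquad|\sigma_P(f)-\sigma_{\widehat P}(f)|\le H\varepsilon,\\
|(\widehat P-P)f|\le\varepsilon\min\{H,\ 2\|f\|_{\widehat P}+H\varepsilon\}.
\end{gathered}\tag{7}$$
Put $e_t=\bar Q_t-r-P\bar V_{t+1}$. We prove by backward induction that
$$0\le e_t\le\min\{H,2b_t\}\le16H\varepsilon,\qquad0\le\bar V_t-V_t^\star\le W_t.\tag{8}$$
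Assume the second statement at $t+1$. Then
$$\sigma_P(V^\star_{t+1})\le\sigma_{\widehat P}(\bar V_{t+1})+\|W_{t+1}\|_{\widehat P}+H\varepsilon.$$
Combining this with (6), and applying (7) to $\bar V_{t+1}-V^\star_{t+1}$, yields
$$|\widehat r-r+(\widehat P-P)\bar V_{t+1}|\le b_t.$$
Since $0\le r+P\bar V_{t+1}\le H-t+1$, it follows that $0\le e_t\le\min\{H,2b_t\}$. This is at most $16H\varepsilon$, because $b_t\le8H\varepsilon$ when $\varepsilon\le1$. Next,
$$0\le\bar Q_t-Q_t^\star\le e_t+PW_{t+1}\le17H\varepsilon+\widehat PW_{t+1}.$$
The inequalities $0\le\bar V_t-V_t^\star\le\langle\pi_t,\bar Q_t-Q_t^\star\rangle$ complete the induction.

**Step 2: isolating the leading term.** The policy $\pi$ is optimal in the true MDP with rewards $r+e$. Therefore
$$g_k\le\mathbb E_\pi\sum_te_t-\mathbb E_{\pi^\star}\sum_te_t.\tag{9}$$
Set $\sigma_t=\sigma_P(\bar V_{t+1})$ and
$$u_t=(1+\sigma_t)\sqrt{\frac\iota{n+H}},\qquad v_t=6\varepsilon\|W_{t+1}\|_P+14H^2\varepsilon^2.$$
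Then $e_t\le3u_t+v_t$. For $n\ge H$, this follows from $e_t\le2b_t$ and (7). For $n<H$, it follows from $e_t\le H\le H^2\varepsilon^2$.

Define
$$\chi_t=\mathbf 1\Big\{\sum_{j\le t}e_j\le H\Big\},\qquad Z=\sum_t\chi_t\min\{e_t,3u_t\}.$$
If some $\chi_t$ vanishes, then $\sum_te_t\le(\sum_te_t)^2/H\le\sum_te_t^2$. Thus, on every trajectory,
$$0\le\sum_te_t-Z\le\sum_t\big(v_t+256H^2\varepsilon_t^2\big).$$
Let $\mathcal V=\mathbb E_\pi\sum_t\varepsilon_t^2\le2HS\iota\Sigma_k$. The recursion for $W$ and (7) imply
$$W_t(s)\le18H\,\mathbb E_\pi\Big[\sum_{j\ge t}\varepsilon_j\,\Big|\,s_t=s\Big].$$
Hence $\sum_t\mathbb E_\pi W_{t+1}^2\le324H^4\mathcal V$, and Cauchy–Schwarz gives $\mathbb E_\pi\sum_tv_t\lesssim H^2\mathcal V$. Applying (2) in (9), with $X_k=\mathbb E_\pi Z^2$, we obtain
$$g_k\le2\sqrt{X_k}\ \mathsf{Hel}(\mathbb P^\pi,\mathbb P^{\pi^\star})+CH^3S\iota\Sigma_k.\tag{10}$$

**Step 3: bounding the second moment.** Let $\mathcal F_t$ be the history through $(s_t,a_t)$, and put $\bar Q_{H+1}=0$. We have $0\le\bar V_{t+1}\le\langle\pi_{t+1},\bar Q_{t+1}\rangle$ and $P\bar V_{t+1}=\bar Q_t-r-e_t$. Consequently,
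$$\sigma_t^2\le\mathbb E_\pi[\bar Q_{t+1}^2\,|\,\mathcal F_t]-\bar Q_t^2+2H(1+e_t).$$
The indicators $\chi_t$ are adapted and nonincreasing, and $\sum_t\chi_te_t\le H$. Telescoping shows that $y_t=\chi_t(1+\sigma_t)^2$ satisfies
$$\mathbb E_\pi\Big[\sum_{j\ge t}y_j\,\Big|\,\mathcal F_t\Big]\le2H+10H^2\le12H^2.$$
Put $Y=\sum_ty_t$. Expanding $Y^m$ over ordered times and conditioning successively gives $\mathbb E_\pi Y^m\le m!(12H^2)^m$. Hence $\mathbb E_\pi e^{Y/(24H^2)}\le2$.

By Cauchy–Schwarz, $Z^2\le9\iota Y\sum_t(n_k(s_t,a_t)+H)^{-1}$, and the last sum is at most one. Splitting $Y$ at $24H^2\iota$ yields
$$X_k\lesssim H^2\iota\,(\iota\Sigma_k+e^{-\iota}).\tag{11}$$
By Lemma 4, the expected sum of the right-hand side over $k$ is $O(d)$.

**Step 4: using the curvature.** Lemmas 1 and 2, together with (3) and (4), give for every $x>0$
$$\mathsf{Hel}^2(\mathbb P^\pi,\mathbb P^{\pi^\star})\le120\,\frac{\omega(x)}x\,(Hx+g_k).$$
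Substitute this into (10) and absorb $g_k/2$ by the arithmetic–geometric mean inequality:
$$g_k\le Hx+480\,\frac{\omega(x)}xX_k+2CH^3S\iota\Sigma_k.$$
Summing and optimizing $x$ gives the first bound in the theorem. Using $\mathsf{Hel}^2\le2$ in (10) and applying Cauchy–Schwarz over $k$ gives the second.

Finally, greediness always ensures $\psi_s(\pi_t^k(s))\le H$. Thus $g_k\le2H^2$, and the failure event contributes at most $2$. ∎

### 4.3 Proof of Theorem 2

Put
$$S'=S-2,\qquad L=H-1,\qquad N=\frac K{S'L^2},\qquad\rho=\mathcal C(N,1).$$
Then $S'L^2\rho=\mathcal C(K,S'L^2)\ge\mathcal C(K,SH^2)/12$. If $\rho<64/L$, the claimed bound is nonpositive for small $c$. We therefore assume $\rho\ge64/L$.

Let $c_0=2^{-18}$ and $x=c_0\rho/N$, and abbreviate $\omega=\omega(x)$. The definition of $\rho$ implies
$$\omega\ge x\rho/2.\tag{12}$$

**Step 1: finding a nearly flat direction.** Choose $p,p'$ with $J_{\tau h}(p,p')\le x$ and $\mathsf{Hel}^2(p,p')\ge\omega/2$. Let $m$ be their midpoint.

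A closed convex function is the supremum of its affine minorants. We can therefore subtract an affine function from $\tau h$ to obtain $\psi$ with
$$\min\psi=0,\qquad\psi(m)\le x,\qquad\psi(p)+\psi(p')\le3x.$$
With $0/0=0$, define
$$T=\sum_a\frac{(p_a-p_a')^2}{p_a+p_a'},\qquad\delta_a=\frac{4x}T\cdot\frac{p_a-p_a'}{p_a+p_a'}.$$
Since $\mathsf{Hel}^2(p,p')\le T\le2\mathsf{Hel}^2(p,p')$, we have $T\in[\omega/2,2\omega]$. By (12), $|\delta_a|\le8x/\omega\le L/4$. Also $\langle\delta,p-p'\rangle=4x$.

**Step 2: the instances.** Use $\psi$ at every state. The initial state is uniform over $S'$ contexts. The other two states are absorbing. One has reward one, and all other rewards are zero.

Each context $s$ has a label $\zeta_s\in\{0,+1,-1\}$. Action $a$ leads to the rewarding state with probability $1/2+\zeta_s\delta_a/L$, and otherwise to the other absorbing state. The first-step gap of a distribution $v$ under label $\zeta$ is
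$$g_\zeta(v)=\max_w\{\zeta\langle\delta,w\rangle-\psi(w)\}-\zeta\langle\delta,v\rangle+\psi(v).$$
Thus $g_0=\psi$. Taking $w=p$ and $w=p'$ gives
$$g_+(v)+g_-(v)\ge x\quad\text{for every }v.\tag{13}$$

**Step 3: low regret limits information.** Fix a learner, a context $s$, and all other labels. Let $G_\zeta=\sum_kg_\zeta(\pi_1^k(s))$. We claim that
$$\max_\zeta\mathbb E_\zeta G_\zeta\ge Kx/8.\tag{14}$$
Assume $\mathbb E_0G_0\le Kx$, since otherwise (14) holds. The average $\bar v=K^{-1}\mathbb E_0\sum_k\pi_1^k(s)$ then has $\psi(\bar v)\le x$. Hence $J_\psi(\bar v,m)\le2x$, and Lemma 1 gives $\mathsf{Hel}^2(\bar v,m)\le24\omega$.

Using $\bar v_a\le2m_a+2(\sqrt{\bar v_a}-\sqrt{m_a})^2$, we obtain
$$\sum_a\bar v_a\delta_a^2\le\Big(\frac{4x}T\Big)^2(T+48\omega)\le\frac{3200x^2}\omega.$$
Under label zero, $(s,a)$ is used $K\bar v_a/S'$ times in expectation. The chain rule for KL divergence and (12) therefore give
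$$\mathsf{KL}(\mathbb P_0\|\mathbb P_\pm)\le4N\sum_a\bar v_a\delta_a^2\le25600c_0\le\frac18.$$
By Pinsker's inequality, both total variation distances are at most $1/4$.

By (13), some $\zeta\in\{+1,-1\}$ has $\mathbb P_0(G_\zeta\ge Kx/2)\ge1/2$. The same event has probability at least $1/4$ under $\mathbb P_\zeta$. This proves (14).

Finally, draw the labels independently and uniformly. By (4) and (14), the average regret is at least $Kx/24=c_0S'L^2\rho/24$. ∎

## 5 Discussion

For every convex regularizer, a single Hellinger modulus determines the growth of the minimax regret up to logarithms. The stochastic and adversarial settings have the same growth rate.

Several gaps remain. For an arbitrary regularizer, the leading stochastic bounds differ by up to $A\sqrt H$ and logarithms. Theorem 4 closes the polynomial gap only for the Tsallis family. We have not optimized the additive term in Theorem 1 or the polynomial in Theorem 3. The general lower bound takes the worst case over known action costs, so a particular choice of costs may be easier. Function approximation and learning without episodic resets are not treated here.

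## Appendix A. Proof of key lemmas

### A.1 Proof of Lemma 1

Write $J=J_\psi(p,p')$ and $n=\max\{1,\lceil\sqrt{J/x}\rceil\}$. Put $p^{(i)}=p+i(p'-p)/(2n)$. Summing second differences gives
$$J=\sum_{i=1}^{2n-1}(n-|i-n|)\,J_\psi(p^{(i-1)},p^{(i+1)}).$$
The weights sum to $n^2$, so some pair $u=p^{(i-1)}$, $u'=p^{(i+1)}$ has $J_\psi(u,u')\le x$.

For this pair, $u'-u=(p'-p)/n$ and $\sqrt{u_a}+\sqrt{u_a'}\le2(\sqrt{p_a}+\sqrt{p_a'})$. Hence
$$\mathsf{Hel}^2(p,p')\le4n^2\,\mathsf{Hel}^2(u,u')\le4n^2\omega_\psi(x).$$
Now use $n^2\le2(1+J/x)$. ∎

### A.2 Proof of Lemma 2

For $0<u\le1/2$, let $p_u=p_0+u(p-p_0)$. Since $G(p_u)\ge G(p_0)$,
$$G(p)-G(p_0)\ge\frac{uG(p)+(1-u)G(p_0)-G(p_u)}u.$$
The linear part contributes zero. By monotonicity of difference quotients, $\psi$ contributes at least its value at $u=1/2$, which is $J_\psi(p,p_0)$. The contribution of $\phi$ tends to $\mathsf{KL}(p\|p_0)$ as $u\downarrow0$. ∎

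### A.3 Proof of Lemma 3

Inequality (2) follows from $\mathbb P-\mathbb P'\le2\sqrt{\mathbb P}(\sqrt{\mathbb P}-\sqrt{\mathbb P'})$ and Cauchy–Schwarz.

For (3), write $\mathbb P=\mathbb P^\pi$, $\mathbb P'=\mathbb P^{\pi'}$, $\eta_t=\mathsf{Hel}^2(\pi_t(s_t),\pi_t'(s_t))$ and $B=\mathbb E_\pi\sum_t\eta_t$. Let $\mathbb P''$ follow $\pi'$ at steps where $\sum_{j\le t}\eta_j\le1/2$, and follow $\pi$ afterwards. Let $Y\le1/2$ be the sum of $\eta_t$ over the former steps, and put $D=\mathsf{Hel}^2(\mathbb P,\mathbb P'')$.

Expanding the affinity $\sum\sqrt{\mathbb P\mathbb P''}$ step by step expresses $D$ as the sum of those $\eta_t$ over histories, weighted by $\sqrt{\mathbb P\mathbb P''}$. Thus $D\le(\mathbb EY+\mathbb E''Y)/2$. The pointwise inequality
$$\mathbb P''\le2\mathbb P+2(\sqrt{\mathbb P}-\sqrt{\mathbb P''})^2$$
gives $\mathbb E''Y\le2\mathbb EY+D$. Therefore $D\le3B$.

Outside $F=\{\sum_t\eta_t>1/2\}$, the laws $\mathbb P'$ and $\mathbb P''$ agree. Hence $\mathbb P'(F)=\mathbb P''(F)\le2\mathbb P(F)+2D$. Since $\mathbb P(F)\le2B$,
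$$\mathsf{Hel}^2(\mathbb P,\mathbb P')\le D+\mathbb P(F)+\mathbb P'(F)\le15B.\qquad∎$$

### A.4 Proof of Lemma 4

Apply Bernstein's inequality to the first $n$ samples at each pair, with a union bound over $n\le HK$ and the other indices. This gives (6). It also gives $|\widehat P-P|\le\sqrt{2Pl/n}+l/n$ entrywise, with $l=\iota/4$, which implies (5). Both bounds are trivial at unvisited pairs.

If the $j$-th visit to a pair occurs in episode $k$, then $j\le n_k+H$. The realized sum of $(n_k+H)^{-1}$ is therefore at most $SA(1+\log(HK))$. Take expectations. ∎

## Appendix B. Analysis for adversarial rewards (Theorem 3)

Choose $\pi^\star$ by dynamic programming for the expected average reward array. It attains the maximum in the regret. Its value for that array is nonnegative, so its expected total penalty is at most $H$.

Write $\ell_i=1-r^i$, and let $C_i(\pi)=H-V^\pi(r^i)$ be the true cost. There are at most $SA\iota$ epochs, and the sum of $\beta_i$ over all episodes is at most $SA\iota^2$.

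### B.1 Step 1: the estimates are stable

Call an epoch *valid* if $P^-\le P\le P^+$. In a valid epoch, put
$$m_t=\prod_{j<t}(P^-/P)(s_{j+1}|s_j,a_j).$$
Then $w_t\le m_t\le1$ and $\widehat d^\pi(z)=\mathbb E_\pi[m_t\mathbf 1_z]$, where $\mathbf 1_z$ indicates a visit to $z$.

Let $\mathbb E_i$ denote expectation given the past and $\ell_i$. We have
$$\mathbb E_i\widehat\ell_i(z)=y(z)\ell_i(z),\qquad y(z)=\frac{\mathbb E_{\pi^i}[w_t\mathbf 1_z]}{\widehat d^{\pi^i}(z)+\iota\beta_i}\in[0,1],\qquad\widehat d^{\pi^i}(z)\,\mathbb E_i\widehat\ell_i(z)^2\le1.\tag{15}$$

The averaging rule gives
$$\theta_{i+1}=\sum_{j\le i}\frac{2j}{i(i+1)}\widetilde\ell_j.$$
The logarithmic corrections contribute a number in $[0,1]$. Each weighted term involving $\widehat\ell_j(z)$ lies in $[0,1/\iota]$, and their conditional means sum to at most one. Their sum $X$ consequently satisfies $\mathbb Ee^{\iota X}\le e^{(e-1)\iota}$. Thus $\mathbb P(X>3)\le e^{-\iota}$.

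Take a union bound over $z$, $i$ and the starting episode of the epoch. Together with (5), this shows that with probability $1-O(K^{-2})$, all epochs are valid and $0\le\theta_i\le4$ throughout.

We analyze episodes until one of these conditions first fails. Whether an episode is included is determined before it starts, so conditional expectations may be taken term by term. In every case $\|\theta_i\|_\infty\le2K$, and greediness gives $\psi_s(\pi_t^i(s))\lesssim HK$. The excluded episodes therefore contribute $O(H^2)$ to the regret.

### B.2 Step 2: regret in the model

Let $\widehat d^\pi(t,s)$ denote the state marginal, and define
$$L_\theta(\pi)=\langle\theta,\widehat d^\pi\rangle+\sum_{t,s}\widehat d^\pi(t,s)(\psi_s+\lambda\phi)(\pi_t(s)),\qquad D_i(\pi)=L_{\theta_i}(\pi)-L_{\theta_i}(\pi^i).$$
Telescoping the backward recursion and applying Lemma 2 gives
$$D_i(\pi)\ge\sum_{t,s}\widehat d^\pi(t,s)\Big[J_{\psi_s}(\pi_t(s),\pi_t^i(s))+\lambda\mathsf{KL}(\pi_t(s)\|\pi_t^i(s))\Big].\tag{16}$$
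If $\widehat{\mathbb P}^\pi$ is the law of the possibly terminated model trajectory, the KL chain rule implies
$$D_i(\pi)\ge\lambda\,\mathsf{Hel}^2(\widehat{\mathbb P}^\pi,\widehat{\mathbb P}^{\pi^i}).\tag{17}$$

The stability term is
$$B_i=L_{\theta_{i+1}}(\pi^i)-\min_\pi L_{\theta_{i+1}}(\pi)=\max_\pi\big\{\beta_i\langle\widetilde\ell_i-\theta_i,\widehat d^{\pi^i}-\widehat d^\pi\rangle-D_i(\pi)\big\}.$$
Apply (2) to the nonnegative cumulative loss $\widetilde\ell_i$, and use $0\le\theta_i\le4$. The inner product is then at most
$$\Big(2\sqrt{H\langle\widehat d^{\pi^i},\widetilde\ell_i^{\,2}\rangle}+4H\Big)\,\mathsf{Hel}(\widehat{\mathbb P}^\pi,\widehat{\mathbb P}^{\pi^i}).$$
Using (17), maximizing a quadratic, and applying (15), we find
$$\mathbb E_i[B_i/\beta_i]\lesssim\beta_iH^2SA/\lambda.\tag{18}$$

From now on, write $D_i=D_i(\pi^\star)$. Since $L_{\theta_{i+1}}=(1-\beta_i)L_{\theta_i}+\beta_iL_{\widetilde\ell_i}$,
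$$L_{\widetilde\ell_i}(\pi^i)-L_{\widetilde\ell_i}(\pi^\star)+\frac12D_i=\frac i2D_i-\frac{i+1}2D_{i+1}+\frac{B_i}{\beta_i}.\tag{19}$$
Also $D_1\le H+\lambda H\log A\le2H$, because model occupancies are bounded by true occupancies.

### B.3 Step 3: removing the added entropy

Define
$$\widehat C_i(\pi)=\langle\widehat\ell_i,\widehat d^\pi\rangle+\sum_{t,s}\widehat d^\pi(t,s)\psi_s(\pi_t(s)).$$
Then $L_{\widetilde\ell_i}(\pi)=\widehat C_i(\pi)+\lambda\sum_{t,s}\widehat d^\pi(t,s)M_{t,s}(\pi_t(s))$, where
$$M_{t,s}(p)=\sum_ap_a\log\frac{p_a}{v_a},\qquad v_a=\max\{\pi_t^i(a|s),\alpha\}.$$
We have $M_{t,s}(\pi_t^i(s))\ge-A\alpha=-1/K$.

For an upper bound, use
$$u\log u-u+1\le(3+\log_+u)(\sqrt u-1)^2,$$
which follows from $\log\sqrt u\le\sqrt u-1$, treating $u\le1$ and $u\ge1$ separately. Note also that $\sum_av_a\ge1$ and
$$(\sqrt{p_a}-\sqrt{v_a})^2\le\Big(\sqrt{p_a}-\sqrt{\pi_t^i(a|s)}\Big)^2+\alpha.$$
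These facts give $M_{t,s}(p)\le\iota\,[\mathsf{Hel}^2(p,\pi_t^i(s))+1/K]$. By Lemma 1, the choice of $\lambda$, and (16),
$$\lambda\sum_{t,s}\widehat d^{\pi^\star}(t,s)M_{t,s}(\pi_t^\star(s))\le\frac{Hx+D_i}4+\frac HK.$$
Summing (19) over any initial segment of an epoch now yields
$$\sum_i\Big[\widehat C_i(\pi^i)-\widehat C_i(\pi^\star)+\frac14D_i\Big]\le H+\sum_i\Big[\frac{B_i}{\beta_i}+Hx+\frac{2H}K\Big].\tag{20}$$

### B.4 Step 4: transferring to the true MDP

We show that the remaining $D_i/4$ absorbs the first-order model error.

**Bounding the bias.** Put $\Gamma=\mathbb E_{\pi^i}(1-w_H)^2$. The definition of $P^\pm$ gives $1-P^-/P^+\le4\sqrt{\iota/(nP^+)}$. Therefore
$$\sum_{s'}P\,(1-P^-/P^+)^2\le16S\iota/n.$$
If this is episode $k$ overall, then $n_k\le2n$. Bounding $1-w_H$ by the sum of the one-step deficits gives
$$\Gamma\le64H^2S\iota\Sigma_k.\tag{21}$$
Let $d(z)\ge\widehat d^{\pi^i}(z)$ be the true occupancy of $\pi^i$. When $d(z)>0$, (15) implies
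$$1-y(z)\le\mathbb E_{\pi^i}[1-w_t\,|\,z]+\frac{\iota\beta_i}{d(z)+\iota\beta_i}.$$
Hence, with $z_t=(t,s_t,a_t)$,
$$\mathbb E_{\pi^i}(1-y(z_t))^2\le2\Gamma+SA\iota\beta_i.\tag{22}$$

**Bounding the penalties.** The planning recursion has $|Q_t|\le4H$. Integrating the bound $|1+\log v|\le1+\log(1/\alpha)+\log_+(\alpha/v)$ gives
$$|\phi(p)-\phi(p')|\le\iota\|p-p'\|_1+1/K.$$
Greediness therefore implies, for every feasible $p$,
$$\psi_s(\pi_t^i(s))-\psi_s(p)\le5H\|\pi_t^i(s)-p\|_1+1/K.\tag{23}$$
In particular, $\psi_s(\pi_t^i(s))\le11H$.

**Comparing the errors.** For any feasible policy $\pi$ fixed before the episode, $C_i(\pi)-\mathbb E_i\widehat C_i(\pi)=\mathbb E_\pi Y^\pi$, where
$$Y^\pi=\sum_t\big[(1-m_ty(z_t))\ell_i(z_t)+(1-m_t)\psi_{s_t}(\pi_t(s_t))\big]\ge0.$$
Use superscripts $i$ and $\star$ for the two policies, and put $\eta_t=\mathsf{Hel}(\pi_t^i(s_t),\pi_t^\star(s_t))$. Since $1-m_t\le1-w_H$, (22) and (23) give
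$$\begin{gathered}
Y^i\le12H^2,\qquad\mathbb E_{\pi^i}(Y^i)^2\lesssim H^4\Gamma+H^2SA\iota\beta_i,\\
(Y^i-Y^\star)_+\le10H(1-w_H)\sum_t\eta_t+H/K.
\end{gathered}$$

Let $F=\{w_H\ge1/2\}$. Its complement has probability at most $4\Gamma$ under $\pi^i$. On $F$, each complete trajectory has model probability $m_H\ge1/2$ times its true probability. Thus (16) and (17) imply
$$\sum_F\big(\sqrt{\mathbb P^i}-\sqrt{\mathbb P^\star}\big)^2\le\frac{2D_i}\lambda,\qquad\mathbb E_{\pi^\star}\Big[\mathbf 1_F\sum_t\eta_t^2\Big]\le\frac{2D_i}\lambda.$$
Since $Y^i,Y^\star\ge0$, we have pointwise
$$\mathbb P^iY^i-\mathbb P^\star Y^\star\le2\sqrt{\mathbb P^i}\,\big|\sqrt{\mathbb P^i}-\sqrt{\mathbb P^\star}\big|\,Y^i+\sqrt{\mathbb P^i\mathbb P^\star}\,(Y^i-Y^\star)_+.$$
Sum this over $F$ using Cauchy–Schwarz, and bound the complement directly. We obtain
$$\begin{aligned}
\mathbb E_{\pi^i}Y^i-\mathbb E_{\pi^\star}Y^\star
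&\le\Big(2\sqrt{\mathbb E_{\pi^i}(Y^i)^2}+10\sqrt{H^3\Gamma}\Big)\sqrt{\frac{2D_i}\lambda}+48H^2\Gamma+\frac HK\\
&\le\frac14D_i+\frac C\lambda\big(H^4\Gamma+H^2SA\iota\beta_i\big)+\frac HK.
\end{aligned}$$
Combine this with (20), sum over epochs, and use (18), (21) and Lemma 4. The result is
$$\mathrm{Reg}\lesssim HKx+\frac{H^6S^2A\iota^2+H^2S^2A^2\iota^3}\lambda.$$
Substituting $1/\lambda=32\iota(1+\omega(x)/x)$ proves Theorem 3. ∎

## Appendix C. Analysis for specific regularizers (Theorem 4)

### C.1 Computing the moduli

Let $h(p)=\sum_af(p_a)$. For one coordinate, put $M=\max\{p_a,p_a'\}$ and $\eta_a=(\sqrt{p_a}-\sqrt{p_a'})^2\le M$. The second difference $J_a$ of $f$ is the integral of $f''$ against a tent function. Keeping the upper half of the tent and using $(p_a-p_a')^2\ge M\eta_a$ gives
$$J_a\ge\frac{\eta_a}8\,M\inf_{v\in[M/2,M]}f''(v).\tag{24}$$

- If $f''(v)\ge c/v$, then $\omega(x)\le8x/(c\tau)$. Adding a convex penalty cannot increase $\omega$. This gives the first two rows of the table.
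- For $h_{\rm sp}$, we have $f''(v)=1/(v\log^2(e/v))$. Treating coordinates with $M\le x$ separately gives $\omega(x)\le Ax+8(x/\tau)\log^2(2e/x)$ for $x\le1$. Sparsity follows from the optimality conditions, since $f'$ increases from $0$ to $1$.
- For $h_q$ with $q\ge1$, we have $f''(v)=qv^{q-2}$, so (24) gives $J_a\ge c_q\eta_a^q$. By Hölder's inequality,
$$\omega(x)\le C_qA^{1-1/q}(x/\tau)^{1/q}.\tag{25}$$
For $q>1$, the points $(1-v,v,0,\dots)$ and $(1-v,0,v,\dots)$ show that the exponent is sharp.
- If $h$ is $1$-strongly convex in $\ell_1$, then $J_{\tau h}\ge\tau\|p-p'\|_1^2/4$. Hence $\omega(x)\le2\sqrt{x/\tau}$.
- If $h$ is affine between distinct $p,p'$, then $\mathsf{Hel}^2(p,p')\le\omega(x)\le2$ for all $x>0$.

Substituting (25) into Theorem 1 and optimizing $x$ proves the upper bound in Theorem 4.

### C.2 Proof of the lower bound in Theorem 4

Constants here depend only on $q$. Write $h_q=\sum_af(p_a)$, and let $D_f$ be the scalar Bregman divergence of $f$. For fixed $0<a<b$, the difference $f'(bu)-f'(au)$ is a positive constant times $u^{q-1}$. With small constants $c_1,c_2$, put
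$$u=\Big(\frac{c_2SH}{K\tau^2}\Big)^{1/(2q-1)},\qquad\delta=\frac{c_1\tau u^{q-1}}H\le\frac14.$$
The hypothesis on $K$ makes $AHu$ as small a constant as needed.

**Step 1: the instances.** The initial state is uniform over $S'=S-2$ contexts, each with reward $1/2$. Two absorbing states have rewards $3/4$ and $1/4$.

Each context has $m=\lfloor(A-1)/2\rfloor$ pairs of *exit* actions. Its remaining actions stay in the context. An exit leads to one of the absorbing states. In each pair, the good exit reaches the better state with probability $1/2+\delta$, and the bad exit does so with probability $1/2-\delta$. The identities of the good exits are independent and uniform.

Let $\bar p$ give mass $u$ to each exit and divide the remainder equally among the staying actions. At contexts, use
$$\psi_s(p)=\tau\sum_aD_f(p_a,\bar p_a).$$
At absorbing states, use $\tau(h_q-\min h_q)$. These penalties differ from $\tau h_q$ by affine functions. For $q>1$, those functions have size $O(\tau)$, so they can be moved into the rewards when $\tau$ is small.

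**Step 2: the optimal policy.** Subtract $1/2$ from every reward. At a context and step $t$, exits have optimal Q-values $\pm\Delta_t$, where $\Delta_t=\delta(H-t)/2$. Staying has value in $[0,\Delta_t]$: playing $\bar p$ forever has value zero, and no policy beats the best remaining exit.

For the optimal distribution $p^\star$, there is a multiplier $\nu$ with
$$\tau\big(f'(p_a^\star)-f'(\bar p_a)\big)\ge Q_t^\star(s,a)-\nu,$$
with equality when $p_a^\star>0$. Both $p^\star$ and $\bar p$ sum to one, so $|\nu|\le\Delta_t$. For small $c_1$, all good and bad exits therefore have probabilities $u_+,u_-\in[u/2,2u]$, respectively, and
$$f'(u_+)-f'(u_-)=2\Delta_t/\tau.$$
In particular, $u_+-u_-\ge cu$ for $t\le H/2$.

First-order optimality gives $\mathrm{gap}_t(s,p)\ge\tau\sum_aD_f(p_a,p_a^\star)$. We draw two conclusions.

1. Call a pair *misordered* if its good exit has no more probability than its bad exit. For $t\le H/2$, each misordered pair contributes at least $c\tau u^q$. Indeed, one of its probabilities lies on the wrong side of $(u_++u_-)/2$.
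2. For every exit, $D_f(p_a,p_a^\star)\ge cu^{q-1}(p_a-4u)$. By (4), the expected total number of exits is at most
$$4KAHu+\frac{C\,\mathrm{Reg}}{\tau u^{q-1}}.$$

**Step 3: testing the pairs.** Since $K\tau AHu^q$ is a constant multiple of $R_q$, we may assume that the regret averaged over instances is at most $K\tau AHu^q$. The expected total number of exits is then at most $C_1KAHu$.

Swapping the two exits in one pair changes the transcript law by KL divergence at most $C\delta^2$ times the expected number of uses of that pair. Averaged over instances and the $S'm$ pairs, this is at most
$$\frac{C\delta^2KAHu}{S'm}\le\frac{C'K\tau^2u^{2q-1}}{SH}=C'c_2.$$
Choose $c_2$ so that Pinsker's and Jensen's inequalities bound the average total variation by $1/2$. Any action distribution misorders a pair under at least one of its two labelings. Thus, for each $(k,t)$, the policy $\pi_t^k$ misorders at least a quarter of all pairs on average.

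Let $\eta_{k,s}$ be the probability that $\pi^k$, started at $s$, exits during the episode. Its expected average over $k$ and $s$ is at most $C_1AHu\le1/8$. The probability of occupying context $s$ at any step is at least $(1-\eta_{k,s})/S'$. By (4) and the first conclusion of Step 2, the average regret is at least
$$c\tau u^q\sum_k\sum_{t\le H/2}\frac1{S'}\sum_{s,j}\mathbb E\big[\mathbf 1\{\pi_t^k(s)\text{ misorders pair }j\}-\eta_{k,s}\big]\ge\frac c8\,\tau u^qK\lfloor H/2\rfloor m.$$
This is at least $c_qR_q$. ∎
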